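# Web ontologies that admit unrestricted rules: a decidability dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The description logic $\mathcal{DL}^4_{\mathbf D}$ stays decidable with arbitrary role chains, Boolean role operators, and SWRL rules, at the price of banning existential restrictions from the right-hand side of inclusion axioms. In this paper we determine exactly when such restrictions can be restored in its datatype-free part $\mathcal{DL}^4$.

Specifically, fix any knowledge base $\mathcal K$ made of $\mathcal{DL}^4$-statements, SWRL rules, and axioms $C\sqsubseteq{\geq_n}R.D$. This covers all normalized $\mathcal{SROIQ}$-knowledge bases. We study the consistency problem for the extensions of $\mathcal K$ by further $\mathcal{DL}^4$-statements and SWRL rules, with no safety condition. We prove that it is either in **2EXPTime** (with numbers in unary) or $\Pi^0_1$-complete. It is decidable if and only if every consistent extension has a model, possibly infinite, whose number of concept types is linear in the number of individual names.

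We then characterize the finite sets of roles on which arbitrary axioms $C\sqsubseteq\exists R.D$ can be allowed. When the background axioms are just inclusions and transitivity statements on role names and their inverses, the condition is that these roles be transitive and pairwise comparable by inclusion.

## 1 Introduction

Ontology languages and rule languages have complementary strengths. The former can assert that unnamed objects exist, while the latter can describe arbitrary patterns of relationships. Their unrestricted combination is undecidable [16, 13], and a long line of research has looked for decidable compromises.

Most of these restrict the rules. Variables may be confined to named individuals [18], rule bodies may be required to be tree-shaped [15], or rules may be limited to negated conjunctive queries over simple roles [20] or to certain rules that export a single variable [1].

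One can instead restrict the ontology. Cantone, Longo, Nicolosi-Asmundo, and Santamaria [5] obtained the logic $\mathcal{DL}^4_{\mathbf D}$ from the decidable set-theoretic fragment $4LQS^R$ [6], into which SWRL rules can also be translated. Their logic needs neither regular role hierarchies nor simple roles. It fails to extend $\mathcal{SROIQ}(\mathbf D)$ [12] because it lacks existential and at-least restrictions on right-hand sides.

Some existential axioms are known to be harmless. Acyclicity conditions [7] and finite expansion sets [2] ensure that finitely many unnamed objects suffice. Infinite models need not cause undecidability either: modal logic is decidable over every class of transitive frames defined by a universal sentence [17]. These results give sufficient conditions. They do not tell us which ontologies tolerate arbitrary rules.

In this paper we answer that question for $\mathcal{DL}^4$, the datatype-free part of $\mathcal{DL}^4_{\mathbf D}$. To every knowledge base $\mathcal K$ with existential axioms we attach a *degree*, which counts the colours needed to meet its existential demands in a finitely coloured model. If the degree is finite, consistency of the extensions of $\mathcal K$ by $\mathcal{DL}^4$-statements and SWRL rules is decidable. Otherwise it is $\Pi^0_1$-complete. No regularity, guardedness, or Horn condition is imposed on $\mathcal K$.

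Finite degree turns out to be a small model property in which elements are counted up to their concept type. Thus the small model method behind [5, 6], weakened in this way, accounts for every decidable case. The weakening matters. For instance, we obtain a decidable logic, without the finite model property, by adding to $\mathcal{DL}^4$ all SWRL rules and all existential restrictions on one transitive role.

The proof borrows several ideas. The use of partition arguments for universal sentences goes back to Ramsey [19], and our degree is modelled on Ramsey degrees [14]. The models built in the decidable case have bounded width in the sense of [22]; the related notion of clique-width was applied to existential rules in [8]. For the undecidable case we use the cycle contraction of path-based depth-first search [10], an argument inspired by Frolík's fixed point theorem [9], and heavy-child orderings [21].

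The rest of the paper has the following structure. Section 2 recalls the logic and the tools we need. Section 3 states and proves the dichotomy, and Section 3.4 applies it to sets of roles. Section 4 lists some open questions.

## 2 Preliminaries

### 2.1 The logic $\mathcal{DL}^4$ and SWRL rules

Concept terms and role terms of $\mathcal{DL}^4$ are given by
$$C,D\longrightarrow A\mid\top\mid\bot\mid\neg C\mid C\sqcup D\mid C\sqcap D\mid\{c\}\mid\exists R.\mathit{Self}\mid\exists R.\{c\},$$
$$R,S\longrightarrow P\mid \mathsf U\mid R^-\mid\neg R\mid R\sqcup S\mid R\sqcap S\mid R_{C|D}\mid id(C),$$
where $A$, $P$, and $c$ are concept, role, and individual names, and $\mathsf U$ is the universal role. Its statements are:

- inclusions $C\sqsubseteq D$, $C\sqsubseteq\forall R.D$, $C\sqsubseteq{\leq_n}R.D$, and ${\geq_n}R.C\sqsubseteq D$;
- role inclusions $R_1\dots R_n\sqsubseteq R$ and the usual role properties, such as $\mathsf{Tra}(R)$ and $\mathsf{Irref}(R)$;
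- concept, role, equality, and inequality assertions.

The semantics is the standard one [5]. Numbers are written in unary.

A *SWRL rule* is a universally quantified implication between conjunctions of atoms $A(s)$, $P(s,t)$, $s=t$, $s\ne t$, where $s,t$ are variables or individual names. Variables range over the whole domain.

We call a finite set of $\mathcal{DL}^4$-statements and SWRL rules a *universal knowledge base*. It is equivalent to a universal first-order sentence of polynomial size, with constants and with predicates of arity at most two.

Conversely, every such sentence can be written as a universal knowledge base. Put it in conjunctive normal form and name the complement of each predicate. Then turn each clause into a rule whose body lists the complementary literals and whose head is $t\neq t$, for a term $t$ of the clause. We pass freely between the two presentations.

### 2.2 Tools from logic

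We use compactness, saturated elementary extensions, and Stone duality [11]. In particular, elements of a Boolean algebra are identified with the clopen subsets of its compact space of ultrafilters. We also use Berger's theorem [3, 4]: deciding whether a finite set of Wang tiles can tile $\mathbb N\times\mathbb N$ is $\Pi^0_1$-complete.

## 3 The logic $\mathcal{DL}^4$ with existential axioms

An *existential axiom* has the form $C\sqsubseteq{\geq_n}R.D$, with $C,R,D$ terms of $\mathcal{DL}^4$. For $n=1$ we write $C\sqsubseteq\exists R.D$. From now on, a *knowledge base* is a universal knowledge base together with finitely many existential axioms. The usual structural transformation, which gives fresh names to subconcepts, brings every $\mathcal{SROIQ}$-knowledge base into this form.

For a fixed knowledge base $\mathcal K$ we consider the following problem.

> $\mathsf{Ext}(\mathcal K)$: given a universal knowledge base $\mathcal P$, is $\mathcal K\cup\mathcal P$ consistent?

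The input $\mathcal P$ may use both the names of $\mathcal K$ and new ones. We call $\mathcal K\cup\mathcal P$ an *extension* of $\mathcal K$.

We may assume that $\mathcal K$ has at least one individual name, and that for each of its individual names $c$ it defines a concept name $O_c\equiv\{c\}$. Let $\theta(x,y_1,\dots,y_m)$ be a quantifier-free formula stating the following, with separate variables $y_i$ for each requirement:

- $y_1=x$;
- for each individual name $c$ of $\mathcal K$, one designated variable satisfies $O_c$;
- for each axiom $C\sqsubseteq{\geq_n}R.D$, some $n$ designated variables are distinct $R$-successors of $x$ in $D$ if $x$ is in $C$, and are equal to $x$ otherwise.

Individual names inside $C,R,D$ are replaced by their designated variables, so $\theta$ has no constants. Then $\mathcal K$ is equivalent to its universal part together with $\forall x\exists\bar y\,\theta(x,\bar y)$.

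A tuple $\bar b$ with $\theta(a,\bar b)$ is a *witness tuple* for $a$. A subset of a model is *closed* if it contains a witness tuple for each of its elements. A nonempty closed set contains all elements named in $\mathcal K$, so it induces a model of $\mathcal K$.

A *witness tree* of depth $n\le\omega$ is a map $t$ from the finite words over $\{1,\dots,m\}$ of length at most $n$ into a structure, such that $\theta(t(u),t(u1),\dots,t(um))$ holds whenever $|u|<n$. It need not be injective. A set $X$ *supports* $a$ if for every finite $n$ there is a witness tree of depth $n$ with root $a$ and range in $X$.

**Definition 1.** The *degree* of $\mathcal K$ is the least $w\ge1$ with the following property: for every model $M$ of $\mathcal K$, every $a\in M$, and every partition of $M$ into finitely many cells, some union of at most $w$ cells supports $a$. If no such $w$ exists, the degree is infinite.

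The *concept type* of an element in a model of a knowledge base is the set of concept names of that knowledge base which it satisfies. We can now state our main result.

**Theorem 1.** *For every knowledge base $\mathcal K$, the following are equivalent:*

*(a) $\mathsf{Ext}(\mathcal K)$ is decidable;*

*(b) there is a number $w$ such that every consistent extension of $\mathcal K$ with $k$ individual names has a model realizing at most $wk$ concept types;*

*(c) $\mathcal K$ has finite degree.*

*If these conditions hold, then $\mathsf{Ext}(\mathcal K)$ is in* **2EXPTime**. *Otherwise it is $\Pi^0_1$-complete. Moreover, a single algorithm decides the consistency of all knowledge bases of finite degree, without being given the degree.*

The proof occupies Sections 3.1–3.3.

### 3.1 Knowledge bases of finite degree

Fix an extension $\mathcal K\cup\mathcal P$. The formula $\theta$ is always that of $\mathcal K$. In the next two lemmas, $\mathcal K$ has degree at most $w$ and $M$ is a model of $\mathcal K\cup\mathcal P$. A witness tree $t'$ *refines* $t$ if it has the same root and its range is contained in that of $t$.

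**Lemma 1.** *For all $n,c$ there is $d$ such that every witness tree of depth $d$ in $M$, with its range coloured by $c$ colours, has a refinement of depth $n$ using at most $w$ colours.*

*Proof.* Suppose there is a coloured counterexample $t_d$ for each $d$. A nonprincipal ultraproduct yields an infinite coloured witness tree $t$ in a model of $\mathcal K$. Every quantifier-free fact about finitely many nodes of $t$, colours included, holds of the same nodes in some $t_d$.

The range of $t$ is closed, so it induces a model of $\mathcal K$. By Definition 1, $t$ has a refinement of depth $n$ with at most $w$ colours. This is witnessed by a quantifier-free fact about finitely many nodes. Hence some $t_d$ has such a refinement too, a contradiction. ∎

The *link* from $a$ to $b$ is the list of truth values of $a=b$, $P(a,b)$, and $P(b,a)$, for the role names $P$ of $\mathcal K\cup\mathcal P$. Let $\kappa$ be the number of possible links.

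Consider a finite list of witness trees with coloured ranges, and a node $u$ of one of them. Two nodes in the subtree at $u$ are *$u$-equivalent* if their elements have the same colour and the same link to the element of each node outside that subtree. Nodes of the other trees count as outside. The list is *narrow* if, for every $u$, there are at most $w$ classes of $u$-equivalence.

**Lemma 2.** *For all $n,k,c$ there is $d$ such that any $k$ witness trees of depth $d$ in $M$, with ranges coloured by $c$ colours, have refinements of depth $n$ that form a narrow list.*

*Proof.* We use induction on $n$ and, for fixed $n$, on $k$, proving the statement for all $c$ at once. The case $n=0$ is trivial. Let $n>0$.

Suppose $k=1$. Let $d'$ be the bound for $(n-1,m,c\kappa)$. For large $d$, Lemma 1 gives a refinement of depth $d'+1$ with at most $w$ colours. Add to the colour of each element its link to the root, and apply the induction hypothesis to the $m$ immediate subtrees. Their roots do not change, so we obtain a witness tree of depth $n$. Narrowness holds at its root because at most $w$ of the original colours occur. It holds at the other nodes by the induction hypothesis.

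Suppose $k>1$, with trees $t_1,\dots,t_k$. Let $d'$ be the bound for $(n,k-1,c\kappa^w)$. Truncate $t_2,\dots,t_k$ at depth $d'$ and let $B$ be the union of their ranges. The size of $B$ is bounded independently of $d$. Add to the colour of each element of $t_1$ its links to all elements of $B$. For large $d$, the case $k=1$ gives a refinement $t_1'$ that is narrow for this colouring.

The elements of $t'_1$ show at most $w$ patterns of links to $B$. Hence the elements of $B$ show at most $\kappa^w$ patterns of links to the range of $t_1'$. Add these patterns to the original colours on $B$, and apply the induction hypothesis to get $t_2',\dots,t_k'$. Narrowness of the whole list holds at their nodes by the choice of colours. It holds at the nodes of $t_1'$ because the other ranges lie in $B$. ∎

**Lemma 3.** *There is a computable test, with input $\mathcal K,\mathcal P,w$, such that:*

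*(i) if the test succeeds, then $\mathcal K\cup\mathcal P$ is consistent;*

*(ii) if $\mathcal K\cup\mathcal P$ is consistent and $\mathcal K$ has degree at most $w$, then the test succeeds.*

*For fixed $\mathcal K$ and $w$, it runs in doubly exponential time.*

*Proof.* Let $\chi$ be the universal part of $\mathcal K\cup\mathcal P$, with individual names $c_1,\dots,c_k$. In $\chi$ and $\theta$ we treat equality as an ordinary binary predicate, and we add the congruence axioms to $\chi$.

A *piece* is a finite structure with a root, in which each node has a *class* in $\{1,\dots,w\}$. A piece of depth $0$ is a single node. A piece of depth $n+1$ is assembled from $m+1$ disjoint constituents: a single node, which becomes the root, and $m$ pieces of depth $n$. The assembly must obey three conditions.

1. The link between nodes of different constituents is given by a table, as a function of their constituents and classes.
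2. The new class of a node is given by a table, as a function of its constituent and old class.
3. The formula $\theta$ holds of the new root and the $m$ old roots.

A *forest* of depth $n$ consists of $k$ pieces of depth $n$ joined as in condition 1, with $c_i$ denoting the $i$-th root. The test succeeds if, for every $n$, some forest of depth $n$ satisfies $\chi$.

For (i), factor these forests by the equality predicate. We obtain models of $\chi$ with arbitrarily deep witness trees at all the $c_i$. By compactness, some model of $\chi$ has infinite witness trees at all the $c_i$. The union of their ranges induces a model of $\mathcal K\cup\mathcal P$.

For (ii), apply Lemma 2, with one colour, to trees rooted at the named elements of a model. Pull the predicates back to the nodes of the resulting narrow list. The subtree at each node $u$ is a piece whose classes are those of $u$-equivalence. Indeed, the link between nodes of different constituents is unchanged when either node is replaced by one of the same class. Also, equivalence at a child of $u$ implies $u$-equivalence. The resulting forest satisfies $\chi$, since $\chi$ is universal.

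It remains to carry out the test. Let $q$ be $k$ plus the number of variables of $\chi$. The *diagram* of a tuple of at most $q$ nodes records their atomic facts, their classes, and which entries are which roots. A *state* specifies the atomic facts and class of a root, together with a set of diagrams. A piece *fits* a state if its root is as specified and all its diagrams lie in that set. There are exponentially many diagrams and tables, and doubly exponentially many states.

Let $\mathcal S_n$ be the set of states fitted by pieces of depth $n$. The set $\mathcal S_0$ is computed directly. The diagrams of an assembled piece are computed from the tables and the diagram sets of its constituents, by distributing the entries of a tuple among the constituents. This computation is monotone in the diagram sets. Condition 3 depends only on the tables and the specified roots. Hence $\mathcal S_{n+1}$ is obtained from $\mathcal S_n$ by a fixed operation, computable in doubly exponential time.

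Deleting the deepest level of a piece shows that $\mathcal S_{n+1}\subseteq\mathcal S_n$. So the sequence stabilizes after at most doubly exponentially many rounds. The test succeeds exactly when some $k$ states of the stable set can be joined by a table so that no resulting diagram violates $\chi$. ∎

### 3.2 Knowledge bases of infinite degree

Infinite degree says only that many colours are unavoidable in certain models. We now extract from this an explicit configuration that a finite set of rules can exploit.

Add a new individual name $a_*$, and append to $\theta$ a variable required to equal $a_*$. In this section and in Lemma 8, models interpret $a_*$, witness tuples include this extra entry, and $m$ is their new length.

An element $x$ of a model $N$ *forces* $X\subseteq N$ if every witness tuple for $x$ meets $X$. Let $f(X)$ be the set of elements that force $X$. The map $f$ is monotone, $X\subseteq f(X)$, and $f(\emptyset)=\emptyset$. By induction on $k$, we have $x\notin f^k(X)$ if and only if $x$ is the root of a witness tree of depth $k$ that misses $X$. Call $X$ *avoidable* if $f^k(X)\ne N$ for all $k$.

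A *frame* is a nontrivial Boolean algebra $\mathfrak B$ with a binary relation $\vdash$ that satisfies two conditions.

- For every $U\neq0$ there is a finite sequence $1=U_k\vdash\dots\vdash U_0=U$.
- It has a *realization*. This is a model $N$ of $\mathcal K$ with a Boolean homomorphism $h:\mathfrak B\to\mathit{pow}(N)$ such that $V\vdash U$ implies $h(V)\subseteq f(h(U))$.

In a realization, every nonempty closed set $X$ meets $h(U)$ for every $U\ne0$, as one sees by following the sequence in the first condition. Thus $U\mapsto h(U)\cap X$ is injective. Since $X$ can be taken countable, every frame has at most $2^{\aleph_0}$ elements.

**Lemma 4.** *Every model $N$ of $\mathcal K$ has an ideal $\mathcal J$ of avoidable sets such that $\mathit{pow}(N)/\mathcal J$ is a frame under the relation $\{([V],[U]):V\subseteq f(U)\}$.*

*Proof.* By Zorn's lemma, choose $\mathcal J$ maximal among the ideals consisting of avoidable sets. The subsets of the sets $f^k(J)$, for $k\ge0$ and $J\in\mathcal J$, form such an ideal too. So $\mathcal J$ is closed under $f$.

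If $X\notin\mathcal J$, maximality gives $J\in\mathcal J$ and $k$ with $f^k(X\cup J)=N$. The classes $[f^i(X\cup J)]$ form the required sequence for $[X]$.

For the realization, expand $N$ by predicates for all its subsets and take a sufficiently saturated elementary extension $N^*$. Let $N'$ be the set of elements lying in no $J^*$ with $J\in\mathcal J$. It is nonempty by saturation. If $x\in N'$ and $J\in\mathcal J$, then $x\notin f(J)^*$, so $x$ has a witness tuple missing $J^*$. By saturation, $x$ has one in $N'$. Hence $N'$ induces a model of $\mathcal K$, and $[X]\mapsto X^*\cap N'$ is a realization. ∎

**Lemma 5.** *If the degree of $\mathcal K$ exceeds $n$, then there are a frame $\mathfrak B$ with more than $n$ ultrafilters, a realization $(N,h)$, and a monotone map $F:\mathfrak B\to\mathfrak B$ such that:*

*(F1) $U\le F(U)$ and $h(F(U))\subseteq f(h(U))$;*

*(F2) if $U\ne0$, then $F^k(U)=1$ for some $k$;*

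*(F3) no ultrafilter contains $F^k(U_i)$ for more than $m^k$ pairwise disjoint elements $U_i$.*

*Proof.* Take a model $M$, an element $a$, and a finite partition such that no union of at most $n$ cells supports $a$. Let $a_*$ denote $a$, and apply Lemma 4.

The union $J$ of the cells belonging to $\mathcal J$ is avoidable. Since $a$ occurs in every witness tuple, $a\in f^k(J)$ would imply $f^{k+1}(J)=M$. Hence $M\setminus J$ supports $a$, and more than $n$ cells are nonzero in the quotient frame.

Say that a frame *enlarges* another if it contains it as a Boolean subalgebra and contains its relation $\vdash$. The union of an increasing family of frames is a frame. Indeed, it has a realization by compactness, using one unary predicate for each element.

Our frame therefore has an enlargement $\mathfrak B$ with no proper enlargement. Otherwise, transfinite recursion would give a strictly increasing sequence of length $(2^{\aleph_0})^+$, whose union would violate the cardinality bound. The frame $\mathfrak B$ still has more than $n$ disjoint nonzero elements, and hence more than $n$ ultrafilters.

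Let $(N,h)$ realize $\mathfrak B$. Apply Lemma 4 to $N$ and put $g(U)=[h(U)]$. For $U\ne0$, the set $h(U)$ is not avoidable, so $g$ is injective. It also preserves $\vdash$. By maximality, $g$ is an isomorphism of frames. Define
$$F(U)=g^{-1}\big([f(h(U))]\big).$$
Then $F$ is monotone, $U\le F(U)$, and $F(U)\vdash U$. This gives (F1). Moreover, $V\vdash U$ implies $V\le F(U)$, which gives (F2).

Finally, suppose an ultrafilter contains finitely many elements $F^k(U_i)$. As $h$ is injective, some $x\in N$ lies in all the sets $h(F^k(U_i))$. By (F1), the $m^k$ leaves of a witness tree of depth $k$ at $x$ meet every $h(U_i)$. This proves (F3). ∎

Let $Y$ be the space of ultrafilters of $\mathfrak B$, whose members we call *points*. A point $\xi$ *forces* a finite set $Q\subseteq Y$ if $\xi\in F(U)$ for every clopen $U\supseteq Q$.

We define clusters and chains together.

- Every singleton is a *cluster*.
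- A *chain* is a nonempty list $Q_1,\dots,Q_\ell$ of pairwise disjoint clusters such that, for each $i<\ell$, some point of $Q_i$ forces $Q_{i+1}$.
- If moreover $\ell\ge2$ and some point of $Q_\ell$ forces $Q_1$, then $Q_1\cup\dots\cup Q_\ell$ is a cluster.

We need two observations.

**(C1)** *If $Z$ is a nonempty proper subset of a cluster $Q$, then some point of $Q\setminus Z$ forces $Z$.*

If $Z$ splits one of the constituents $Q_i$, use induction. Otherwise there is $i$ with $Q_i\cap Z=\emptyset$ and $Q_{i+1}\subseteq Z$, with indices read cyclically.

**(C2)** *If a chain has at most $n$ points and a clopen set $U$ meets its last cluster, then all its points lie in $F^n(U)$.*

Consider the last cluster not contained in $F^j(U)$. If it meets $F^j(U)$, apply (C1). If not, use its point that forces the next cluster. In either case, $F^{j+1}(U)$ contains a further point of the chain.

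**Lemma 6.** *In the situation of Lemma 5, some chain has more than $n$ points.*

*Proof.* Suppose not. Call a cluster a *source* if no point outside it forces it.

Given a point $\eta$, consider the chains whose last cluster contains $\eta$. Choose one with the most points and, subject to that, the fewest clusters. Its first cluster $Q_\eta$ is a source. Indeed, a point outside the chain that forced $Q_\eta$ could be put in front. A point of a later cluster that forced $Q_\eta$ would let us merge an initial part of the chain. By (C2),
$$Q_\eta\subseteq F^n(V)\quad\text{for every clopen }V\ni\eta.\tag{1}$$

We claim the following. *If a clopen set $A\ne Y$ contains a source, then it contains disjoint clopen sets $A',U'$ such that $A'$ contains a source and $A'\subseteq F^{2n+1}(U')$.*

Let $Q\subseteq A$ be a source. The compact sets $F(U)$, for clopen $U\supseteq Q$, form a downward directed family with intersection $Q$. So one of them lies in any prescribed clopen neighbourhood of $Q$. By repeating this, we find a clopen $U\supseteq Q$ with $F^{2n+1}(U)\subseteq A$.

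By (F2), the set $V=F^{n+1}(U)\setminus F^n(U)$ is nonempty. Pick $\eta\in V$. There are two cases.

- If $\eta\in Q_\eta$, then $Q_\eta$ misses $U$, since otherwise (C2) would give $\eta\in F^n(U)$. Put $U'=U$ and $A'=F^{2n+1}(U)\setminus U$.
- If $\eta\notin Q_\eta$, choose a clopen $U'$ with $\eta\in U'\subseteq V\setminus Q_\eta$. Put $A'=F^n(U')\setminus U'$.

In both cases $A'\cup U'\subseteq F^{2n+1}(U)\subseteq A$, and $Q_\eta\subseteq A'$ by (1). This proves the claim.

A source has at most $n$ points and $|Y|>n$. So some clopen $A_0\ne Y$ contains a source. Iterating the claim gives nonempty sets $A_0\supseteq A_1\supseteq\cdots$ and sets $U_i\subseteq A_{i-1}\setminus A_i$ with $A_i\subseteq F^{2n+1}(U_i)$. The $U_i$ are pairwise disjoint, and a point of $A_r$ lies in $F^{2n+1}(U_i)$ for all $1\le i\le r$. For $r>m^{2n+1}$, this contradicts (F3). ∎

Clusters can be arbitrarily large and irregular, so no finite set of rules can list them. We shall order their points so that each cluster to be entered is no larger than the part that precedes it.

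**Definition 2.** A *ladder* consists of:

- a model $L$ of $\mathcal K$ with pairwise disjoint nonempty subsets $L_0,L_1,\dots$;
- for each $j\ge1$, an interval of integers $I_j$ with least element $j$, and a number $\sigma(j)$ with $0\le\sigma(j)<j$;
- a number $\beta(i)\ge i$ for each *inner* number $i$, that is, each $i$ lying in some $I_j\setminus\{j\}$.

Write $q\Vdash Z$ if every element of $L_q$ forces $\bigcup_{i\in Z}L_i$. We require:

(L1) $I_j\subseteq[j,2j)$, and $i\in I_j$ implies $I_i\subseteq I_j$;

(L2) $\sigma(j)\Vdash I_j$;

(L3) if $i\in I_j\setminus\{j\}$, then $\beta(i)\in I_j$, $\beta(i)\Vdash[j,i)$, and $\sigma(l)\ge i$ whenever $i<l\le\beta(i)$;

(L4) for every nonempty $Z\subsetneq I_j$, some $q\in I_j\setminus Z$ satisfies $q\Vdash Z$.

**Lemma 7.** *If $\mathcal K$ has infinite degree, then it has a ladder.*

*Proof.* Fix $s\ge2$. By Lemmas 5 and 6 there is a chain with more than $s^3$ points.

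We first pass to a subchain of consecutive clusters that has at least $s$ points and whose first cluster is a largest one. If some cluster has at least $s$ points, take it alone. Otherwise there are more than $s^2$ clusters. Start at the first, and move to a larger one whenever there is one among the next $s-1$. This happens at most $s-2$ times. Take the cluster reached and the next $s-1$.

Form an ordered tree whose root has the clusters of this subchain as children. Below each non-singleton cluster, place the constituents from which it was built, in cyclic order, beginning with a largest one. The leaves are the points. Number them from left to right, starting at $0$.

Every leaf $j\ge1$ is the first leaf of exactly one node that is not a first child. Let $I_j$ be the set of leaves of that node. Let $\sigma(j)$ be a point of its preceding sibling that forces it. Its first sibling is at least as large and lies to its left, so $|I_j|\le j$. This gives (L1) and (L2), with forcing between points in place of $\Vdash$. Property (L4) is (C1).

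If $i\in I_j\setminus\{j\}$, then the parent of $I_i$ is a cluster contained in $I_j$. Let $\beta(i)$ be a point of the last child of this parent that forces the first child. Then $i\le\beta(i)\in I_j$, and the first child lies in $[j,i)$. Now let $i<l\le\beta(i)$. Either $l$ begins a later sibling of $I_i$, or it is a non-first leaf of $I_i$ or of a later sibling. In both cases $\sigma(l)\ge i$. This gives (L3).

To replace points by sets, take a sufficiently saturated elementary extension of $(N,h(U))_{U\in\mathfrak B}$. Each of its elements $x$ determines the point $\{U:x\in h(U)^*\}$. Let $L_j$ be the set of elements that determine the point numbered $j$. These sets are disjoint, and they are nonempty by saturation.

Suppose the point $q$ forces $Z$, but a witness tuple for some $x\in L_q$ misses $\bigcup_{i\in Z}L_i$. Choose a clopen $U\supseteq Z$ that omits the finitely many points determined by this tuple. Then $x\in h(F(U))^*$ while the tuple misses $h(U)^*$, contrary to (F1). Hence $q\Vdash Z$.

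We thus have arbitrarily long finite versions of a ladder. For each $j$, there are finitely many possibilities for $I_j$, $\sigma(j)$, and $\beta(j)$, since all the numbers involved are below $2j$. König's lemma gives values for all $j$, each finite part of which occurs in arbitrarily long finite versions. With these values fixed, each remaining requirement is a first-order statement about finitely many of the sets $L_j$. Compactness yields a ladder. ∎

### 3.3 From ladders to undecidability

We now describe a ladder by one universal sentence. Other models of this sentence may differ greatly from the ladder. The bound $I_j\subseteq[j,2j)$ will ensure that they still contain an infinite successor sequence.

**Lemma 8.** *If $\mathcal K$ has a ladder, then there is a universal sentence $\psi$, with a constant $o$ and a binary predicate $\mathit{Succ}$, and with no predicate of higher arity, such that:*

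*(i) $\mathcal K\wedge\psi$ has a model with pairwise disjoint sets $L_j$ such that $o\in L_0$ and $\mathit{Succ}=\bigcup_jL_j\times L_{j+1}$;*

*(ii) every model of $\mathcal K\wedge\psi$ has an infinite $\mathit{Succ}$-path starting at $o$.*

*Proof.* In the ladder, call $x$ *labelled*, and write $|x|=j$, if $x\in L_j$. Choose $o\in L_0$. Expand $L$ by unary predicates for being labelled and for having an odd label, and by the following relations on labelled elements.

| Relation | Meaning |
|---|---|
| $x\preceq y$ | $\lvert x\rvert\le\lvert y\rvert$ |
| $\mathit{Succ}(x,y)$ | $\lvert y\rvert=\lvert x\rvert+1$ |
| $\mathit{Cov}(x,y)$ | $\lvert y\rvert\in I_{\lvert x\rvert+1}$ |
| $\mathit{Src}(x,y)$ | $\lvert y\rvert\le\sigma(\lvert x\rvert+1)$ |
| $\mathit{Back}(x,y)$ | $\lvert x\rvert$ is inner and $\beta(\lvert x\rvert)\le\lvert y\rvert$ |
| $\mathit{Half}(x,y)$ | $2\lvert y\rvert\le\lvert x\rvert$ |

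Let $\psi$ be the conjunction of all prenex universal sentences with at most $m+5$ variables that are true in this expansion. The signature is finite and has no function symbols other than constants. So there are only finitely many such sentences up to equivalence. Property (i) is immediate.

Consider any model of $\mathcal K\wedge\psi$. Each fact transferred from $L$ below is a universal sentence within the stated bound.

The relation $\preceq$ is a total preorder on the labelled elements, and its equivalence relation respects all the new predicates. We call its classes *positions* and identify them with representatives. The position $o$ is least, and $\mathit{Succ}(x,y)$ implies that $y$ immediately follows $x$. Also,
$$\mathit{Cov}(z,x)\ \text{ implies }\ z\prec x,\ \text{ and }\ \mathit{Cov}(z,y)\ \text{ for all }z\prec y\preceq x.\tag{2}$$
A *segment* $[u,v]$ is a finite $\mathit{Succ}$-path of positions from $u$ to $v$. We establish three facts.

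**(A)** *If $[u,v]$ is a segment and $\mathit{Src}(v,u)$ holds, then $\mathit{Cov}(v,x)$ holds for some $x$.*

Let $p$ be the last position of the segment with $\mathit{Src}(v,p)$. Either $p=v$, or $\mathit{Succ}(p,p')\wedge\neg\mathit{Src}(v,p')$ holds for some $p'$. In $L$, either alternative implies $|p|=\sigma(|v|+1)$. By (L2), every witness tuple for $p$ then contains an $x$ with $\mathit{Cov}(v,x)$. This implication is part of $\psi$, and $p$ has a witness tuple because $\mathcal K$ holds.

**(B)** *If $[u,v]$ is a segment and $\mathit{Cov}(z,u)$, $\neg\mathit{Succ}(z,u)$, and $\mathit{Back}(u,v)$ hold, then some position lies strictly between $z$ and $u$.*

Let $p$ be the first position of the segment with $\mathit{Back}(u,p)$. Either $p=u$, or $\mathit{Succ}(p',p)\wedge\neg\mathit{Back}(u,p')$ holds for some $p'$. In $L$, either alternative implies $|p|=\beta(|u|)$. By (L3), every witness tuple for $p$ then contains an $x$ with $z\prec x\prec u$. We conclude as in (A).

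**(C)** *If $u\preceq v$, $\mathit{Cov}(z,u)$, $\neg\mathit{Succ}(z,u)$, and $\neg\mathit{Back}(u,v)$ hold, then $\mathit{Src}(v,u)$ holds, and $\mathit{Cov}(v,x)$ implies $\mathit{Cov}(z,x)$.*

In $L$ the hypotheses give $|u|<|v|+1\le\beta(|u|)$. By (L3), we have $\sigma(|v|+1)\ge|u|$ and $|v|+1\in I_{|z|+1}$. Now apply (L1).

Suppose that (ii) fails. Then there is a segment $[o,e]$ such that $e$ has no $\mathit{Succ}$-successor. Let $X$ be the set of positions $x$ with $\mathit{Cov}(e,x)$.

We first show that $X$ is finite. For $x\in X$, let $p$ be the last position of $[o,e]$ with $\mathit{Half}(x,p)$. It exists because $\mathit{Half}(x,o)$ holds. Either $p=e$, or $\mathit{Succ}(p,p')\wedge\neg\mathit{Half}(x,p')$ holds for some $p'$. In $L$, either alternative implies $\lfloor|x|/2\rfloor=|p|$; for the first, use $|x|<2(|e|+1)$ from (L1). So $\psi$ implies that two members of $X$ with the same $p$ and the same parity coincide.

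Split $X$ into maximal segments $[u_1,v_1],\dots,[u_r,v_r]$, in increasing order, and put $v_0=e$. By (2), no position lies strictly between $v_{s-1}$ and $u_s$. Both $\mathit{Succ}(v_{s-1},u_s)$ and $\mathit{Succ}(e,u_s)$ fail.

We show by induction on $s\le r$ that $\mathit{Cov}(v_s,x)$ holds for some $x\in X$. For $s=0$, apply (A) to $[o,e]$. For $s>0$, the induction hypothesis and (2) give $\mathit{Cov}(v_{s-1},u_s)$. By (B), $\mathit{Back}(u_s,v_s)$ fails. Then (C), with $z=e$, gives $\mathit{Src}(v_s,u_s)$. By (A) there is $x$ with $\mathit{Cov}(v_s,x)$, and (C) puts $x$ in $X$.

For $s=r$ we obtain an element of $X$ above $v_r$, a contradiction. ∎

*Proof of Theorem 1.* Suppose $\mathcal K$ has finite degree $w$. By Lemma 3, $\mathsf{Ext}(\mathcal K)$ is in **2EXPTime**.

For (b), take an $\omega$-saturated model of an extension with $k$ individual names, and partition it by concept types. Some union $X$ of at most $wk$ cells supports all named elements. The set $Z_n$ of roots of witness trees of depth $n$ within $X$ is definable. By saturation, $\bigcap_nZ_n$ is closed. It contains the named elements, so it induces the required model.

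Now suppose $\mathcal K$ has infinite degree, and fix $\psi$ as given by Lemmas 7 and 8. For a finite set $T$ of Wang tiles, introduce a binary predicate $P_t$ for each $t\in T$. Let $\psi_T$ be the universal sentence stating that:

- every pair satisfies exactly one $P_t$;
- if $\mathit{Succ}(x,x')$, then the tiles of $(x,y)$ and $(x',y)$ match horizontally;
- if $\mathit{Succ}(y,y')$, then the tiles of $(x,y)$ and $(x,y')$ match vertically.

All three conditions are restricted to elements satisfying the predicate "labelled". If $T$ tiles $\mathbb N\times\mathbb N$, then giving $(x,y)$ the tile at $(|x|,|y|)$ expands the ladder to a model of $\mathcal K\wedge\psi\wedge\psi_T$. Conversely, in any such model, the pairs from an infinite $\mathit{Succ}$-path carry a tiling. Since $\psi$ is fixed, this is a computable reduction. First-order consistency is in $\Pi^0_1$, so $\mathsf{Ext}(\mathcal K)$ is $\Pi^0_1$-complete.

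Condition (b) fails as well. Add to $\psi$ pairwise disjoint concept names $A_0,\dots,A_{r-1}$, the assertion $A_0(o)$, and the rules $A_i(x)\wedge\mathit{Succ}(x,y)\to A_{(i+1)\bmod r}(y)$. This extension is consistent, and its number of individual names does not depend on $r$. Each of its models realizes at least $r$ concept types.

Finally, given a knowledge base of finite degree, run the test of Lemma 3 with $\mathcal P=\emptyset$ and $w=1,2,\dots$, in parallel with a search for a first-order refutation. Exactly one of the two searches succeeds. ∎

*Remark 1.* No algorithm recognizes finite degree in general. For $\mathcal K$ of infinite degree, $\mathcal K\wedge\psi\wedge\psi_T$ is inconsistent, and so has degree $1$, when $T$ does not tile. When $T$ tiles, it violates (b) by the argument just given.

### 3.4 Roles that admit existential restrictions

Theorem 1 fixes the existential axioms. To design a logic, one would rather fix some roles and their properties, and allow any existential restriction on them. We now determine when this is possible.

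Let $\Gamma$ be a universal knowledge base and let $E$ be a finite set of role terms. We denote by $\mathcal{DL}^4[\Gamma,E]$ the class of knowledge bases that contain $\Gamma$ and whose existential axioms all have the form $C\sqsubseteq\exists R.D$ with $R\in E$. Their $\mathcal{DL}^4$-statements and SWRL rules are arbitrary.

A *coloured walk* of length $d$ in a model of $\Gamma$ consists of elements $a_0,\dots,a_d$, roles $R_1,\dots,R_d\in E$ with $R_i(a_{i-1},a_i)$, and colours $\gamma_1,\dots,\gamma_d$. A *chord* is a pair of distinct indices $i,j\in\{1,\dots,d\}$ such that $\gamma_i=\gamma_j$ and $R_i(a_{i-1},a_j)$.

**Theorem 2.** *Consistency of $\mathcal{DL}^4[\Gamma,E]$-knowledge bases is decidable if and only if, for every $c$, the chordless walks with at most $c$ colours in models of $\Gamma$ have bounded length.*

*Proof.* Suppose there are arbitrarily long chordless walks with colours in $\{1,\dots,c\}$. Let $\mathcal K$ consist of $\Gamma$ and the axioms $A_{R,\gamma}\sqsubseteq\exists R.B_\gamma$, for $R\in E$ and $1\le\gamma\le c$, with fresh concept names. Given a chordless walk of length $d$, put
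$$A_{R,\gamma}=\{a_{i-1}:R_i=R,\ \gamma_i=\gamma\},\qquad B_\gamma=\{a_i:\gamma_i=\gamma\}.$$
This gives a model of $\mathcal K$ in which $a_i$ is the only $R_i$-successor of $a_{i-1}$ in $B_{\gamma_i}$. So every set that supports $a_0$ contains the whole walk.

No element occurs twice with the same colour, as that would give a chord. Hence the walk has at least $d/c$ distinct elements. Putting each of them in its own cell shows that the degree of $\mathcal K$ is at least $d/c$. Thus the degree is infinite, and Theorem 1 gives undecidability.

Conversely, suppose the lengths are bounded for every $c$. By the last part of Theorem 1, it suffices to show that every $\mathcal K$ in $\mathcal{DL}^4[\Gamma,E]$ has finite degree. Assume that some $\mathcal K$ does not, and take a ladder for it.

Call $\{0\}$ and the maximal intervals $I_j$ *blocks*. They partition $\mathbb N$. Make each block $I_j$ a child of the block containing $\sigma(j)$. An element forces at most $m$ pairwise disjoint sets, so this tree is finitely branching. Take an infinite branch. After dropping an initial part, we have blocks $Z_1,Z_2,\dots$, none containing the label of a named element, and numbers $q_t\in Z_t$ with $q_t\Vdash Z_{t+1}$.

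Apply (L4) repeatedly, starting from $\{q_t\}$. This reorders $Z_t$ so that $q_t$ comes last and every other number forces the set of numbers after it in $Z_t$. Order the union block by block. Then each $x$ with label in $Z_t$ forces a set $V_x$ of elements whose labels are strictly later and lie in $Z_t\cup Z_{t+1}$.

The set $V_x$ contains neither $x$ nor a named element. Hence there is an axiom $\alpha(x)$ of the form $C\sqsubseteq\exists R.D$ such that $x$ is in $C$ and all its $R$-successors in $D$ lie in $V_x$. Otherwise we could choose a whole witness tuple outside $V_x$. Draw an arc from $x$ to each of these successors.

Every such $x$ has an outgoing arc. Arcs move strictly forward in the order and advance by at most one block. As blocks are finite, for each $r$ there is a path from an element with label in $Z_1$ to one with label in $Z_r$. Take a shortest one, $a_0,\dots,a_d$. Then $d\ge r-1$.

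Give step $i$ the colour $\alpha(a_{i-1})$ and the role of that axiom. A chord $(i,j)$ would give an arc from $a_{i-1}$ to $a_j$. For $j<i$ this contradicts the order, and for $j>i$ it contradicts minimality. We thus have arbitrarily long chordless walks with a fixed number of colours, a contradiction. ∎

The condition of Theorem 2 is often easy to check.

**Corollary 1.** *Consistency of $\mathcal{DL}^4[\Gamma,E]$-knowledge bases is decidable in each of the following cases:*

*(i) $E=\{S_1,\dots,S_p\}$, and $\Gamma$ entails $S_iS_j\sqsubseteq S_i$ for all $j\le i$;*

*(ii) $\Gamma$ entails that each role in $E$ is a strict linear order of the domain.*

*Proof.* (i) Two steps along $S_p$ with the same colour form a chord. So a chordless walk with $c$ colours has at most $c$ such steps. They cut it into at most $c+1$ chordless walks over the remaining roles, and we use induction on $p$.

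(ii) Let steps $i\ne j$ have the same colour and follow the same order $<$. By symmetry we may assume $a_i\le a_j$. Then $a_{i-1}<a_j$, which gives a chord. ∎

Case (i) includes a single transitive role. For example, one may state that every person has an ancestor who is a person, that ancestry is transitive and irreflexive, and that a person exists. All models are then infinite, yet arbitrary SWRL rules over any roles can be added. In case (ii), any number of unrelated orders can be used, each in both directions.

For ordinary role hierarchies the boundary is explicit.

**Corollary 2.** *Suppose $\Gamma$ consists of statements $R\sqsubseteq S$ and $\mathsf{Tra}(R)$, and all roles in $\Gamma$ and $E$ are role names or their inverses. Then consistency of $\mathcal{DL}^4[\Gamma,E]$-knowledge bases is decidable if and only if $\Gamma$ entails that each role in $E$ is transitive and, for all $R,S\in E$, it entails $R\sqsubseteq S$ or it entails $S\sqsubseteq R$.*

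*Proof.* Sufficiency follows from Corollary 1(i).

For necessity, take $R,S\in E$, possibly equal. Form a long path of distinct elements whose steps alternate between $R$ and $S$, and give step $i$ the colour $i\bmod4$. Consider the least model of $\Gamma$ on these elements that contains the steps. In it, a role $R'$ relates two elements at distance at least two only if they are joined by a sequence of steps, each taken forward or backward, that all belong to one transitive role $T$ with $T\sqsubseteq R'$. Here and below, transitivity and inclusions are those entailed by $\Gamma$.

By Theorem 2 there is a chord $(i,j)$, say with $R_i=R$. The elements $a_{i-1}$ and $a_j$ are at distance at least three. So a sequence joining them crosses both an $R$-step and an $S$-step in the direction of $a_j$.

If $j>i$, then $R$ and $S$ are both included in $T$, and $T\sqsubseteq R$. If $j<i$, then $R^-$ and $S^-$ are both included in $T$, and $T\sqsubseteq R$; in this case $R$ is symmetric. In both cases $R$ is equivalent to $T$, and $S\sqsubseteq R$. This proves comparability, and the choice $S=R$ proves transitivity. ∎

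## 4 Conclusions and Future Work

We have classified the datatype-free knowledge bases with existential axioms, including all normalized $\mathcal{SROIQ}$-knowledge bases, by whether they can be decidably extended with arbitrary $\mathcal{DL}^4$-statements and SWRL rules. The decidable ones are exactly those whose consistent extensions have models with linearly many concept types, and one algorithm handles all of them. Each of the others can be made to generate an infinite successor sequence by a single universal sentence. We have also characterized the finite sets of roles on which existential restrictions can be added to $\mathcal{DL}^4$ with rules.

Several questions remain open. Finite degree is undecidable in general, but it may be decidable for $\mathcal{SROIQ}$-knowledge bases without rules. We have not shown that the **2EXPTime** bound is optimal. Our undecidability proof uses the role complement of $\mathcal{DL}^4$, so extensions by Horn rules alone could have a different boundary. Finally, it would be useful to include datatypes and to find the corresponding classification for finite models.

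## References

1. A. Amarilli and M. Benedikt, "Combining existential rules and description logics," in *Proc. IJCAI*, 2015.
2. J.-F. Baget, M. Leclère, M.-L. Mugnier, and E. Salvat, "On rules with existential variables: Walking the decidability line," *Artificial Intelligence*, vol. 175, 2011.
3. R. Berger, "The undecidability of the domino problem," *Memoirs of the AMS*, no. 66, 1966.
4. E. Börger, E. Grädel, and Y. Gurevich, *The Classical Decision Problem*. Springer, 1997.
5. D. Cantone, C. Longo, M. Nicolosi-Asmundo, and D. F. Santamaria, "Web ontology representation and reasoning via fragments of set theory," in *Proc. RR*, 2015.
6. D. Cantone and M. Nicolosi Asmundo, "On the satisfiability problem for a 4-level quantified syllogistic and some applications to modal logic," *Fundamenta Informaticae*, vol. 124, 2013.
7. B. Cuenca Grau, I. Horrocks, M. Krötzsch, C. Kupke, D. Magka, B. Motik, and Z. Wang, "Acyclicity notions for existential rules and their application to query answering in ontologies," *JAIR*, vol. 47, 2013.
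8. T. Feller, T. S. Lyon, P. Ostropolski-Nalewaja, and S. Rudolph, "Finite-cliquewidth sets of existential rules: Toward a general criterion for decidable yet highly expressive querying," in *Proc. ICDT*, 2023.
9. Z. Frolík, "Fixed points of maps of extremally disconnected spaces and complete Boolean algebras," *Bull. Acad. Polon. Sci.*, vol. 16, 1968.
10. H. N. Gabow, "Path-based depth-first search for strong and biconnected components," *Information Processing Letters*, vol. 74, 2000.
11. W. Hodges, *Model Theory*. Cambridge University Press, 1993.
12. I. Horrocks, O. Kutz, and U. Sattler, "The even more irresistible SROIQ," in *Proc. KR*, 2006.
13. I. Horrocks and P. F. Patel-Schneider, "A proposal for an OWL rules language," in *Proc. WWW*, 2004.
14. A. S. Kechris, V. G. Pestov, and S. Todorcevic, "Fraïssé limits, Ramsey theory, and topological dynamics of automorphism groups," *Geometric and Functional Analysis*, vol. 15, 2005.
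15. M. Krötzsch, S. Rudolph, and P. Hitzler, "Description logic rules," in *Proc. ECAI*, 2008.
16. A. Y. Levy and M.-C. Rousset, "Combining Horn rules and description logics in CARIN," *Artificial Intelligence*, vol. 104, 1998.
17. J. Michaliszyn and J. Otop, "Elementary modal logics over transitive structures," in *Proc. CSL*, 2013.
18. B. Motik, U. Sattler, and R. Studer, "Query answering for OWL-DL with rules," *Journal of Web Semantics*, vol. 3, 2005.
19. F. P. Ramsey, "On a problem of formal logic," *Proc. London Mathematical Society*, vol. 30, 1930.
20. S. Rudolph and B. Glimm, "Nominals, inverses, counting, and conjunctive queries or: Why infinity is your friend!," *JAIR*, vol. 39, 2010.
21. D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *Journal of Computer and System Sciences*, vol. 26, 1983.
22. E. Wanke, "k-NLC graphs and polynomial algorithms," *Discrete Applied Mathematics*, vol. 54, 1994.
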